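# The Censoring Interval Is Not Enough: Minimax Boosting for Interval-censored Data with Visit Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

An interval-censored event time is usually stored as two numbers, the last negative visit and the first positive one, because the other visit times cancel from the likelihood. We show that those other visits determine the minimax rate of nonparametric regression. Suppose that the regression function has smoothness $v$ in $d$ features, survivor functions have $\gamma$ derivatives in time, visits are about $h$ apart, and a pilot survivor estimate has error $\varepsilon$. If $k$ earlier and $\ell$ later visits are stored with the interval, the minimax mean squared error has exact order
$$\min\left\{\varepsilon^2,\ n^{-2v/(2v+d)}+h^{2q}\varepsilon^{2-2q/\gamma}\right\},\qquad q=\min\{\gamma,\ 2+\min(k,\ell)\}.$$
Thus no fixed number of earlier visits improves on the interval. The complete list of earlier visits, however, gives $q=\gamma$, through a boosting algorithm that estimates neither the survivor function nor the visit process. The separation also occurs with three visits per subject at a known rate. There the history gives the complete-data rate, while no method based on intervals improves on the rate of its pilot.

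## 1 Introduction

Boosting builds a regression estimate by repeatedly smoothing residuals. With complete data, $L_2$Boost attains the minimax rate (Bühlmann and Yu, 2003). Bian, Yi and He (2026) carried it over to interval-censored data with a censoring unbiased transformation (CUT), which replaces each response by its conditional mean given the censoring interval. That mean is computed from a pilot estimate of the survivor function, and their Theorem 3 asserts the complete-data rate whenever the pilot is consistent. The proof treats the imputed responses as exactly unbiased, which is guaranteed only for the true survivor function. It therefore remains to determine how accurate the pilot must be, and whether another transformation can do without it.

The answer depends on a step that looks harmless. Like most of the literature, Bian et al. (2026) regard the list of visits and the censoring interval as equivalent data. The two give the same likelihood for the survivor function. We prove that they give different minimax rates.

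### 1.1 Literature Review

The interval alone is the input of the nonparametric maximum likelihood estimator (Turnbull, 1976), which can estimate smooth functionals efficiently when there are no features (Geskus and Groeneboom, 1999). It is also the input of recent forests (Cho et al., 2022), neural likelihood methods (Yuan et al., 2025), and trees based on the CUT (Fan and Gijbels, 1994; Yang et al., 2024). For a single visit, Plancade (2011) obtained minimax rates for a smooth conditional distribution function, and Wu and Zhou (2026) obtained rates for neural networks. With one visit, the interval and the history coincide.

Closest in spirit is the work of Robins and Ritov (1997). They showed that, with a rough regression function, procedures that ignore a known sampling mechanism cannot be uniformly consistent. We borrow their device of assigning random hidden types to feature values. In our problem it is part of the *data* that cannot be ignored, and our main theorem assumes no knowledge of the visit law beyond bounds on the gaps. For right censoring, the effect of recording censoring times on efficiency bounds is studied in a recent preprint (arXiv:2612.11229).

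Several other ingredients are known. Treating a pilot as a black box of given accuracy follows Balakrishnan et al. (2023). Inverse weighting of visits appears in van der Laan and Hubbard (1997) and van der Laan and Robins (1998). Corrections to midpoint imputation on a regular grid go back to Sheppard (see Heitjan, 1989). Our transformations use Lagrange interpolation, and the identity behind our lower bound is modeled on the B-spline recursions (de Boor, 2001). We know of no earlier result in which the minimax rate depends on how many visits are stored.

### 1.2 Our Contributions

- We find the minimax rate for every finite window of stored visits and for the complete history, simultaneously in $n$, $h$ and $\varepsilon$ and without logarithmic factors (Theorem 1). Among methods that use only intervals, either $L_2$Boost-CUT or its pilot is rate optimal.
- We propose $L_2$Boost-HIST, which uses only the negative visits and needs no pilot. When no pilot is available, it is rate optimal for regression and for survival probabilities. Storing on the order of $\log(1/h)$ earlier visits is necessary and sufficient for its rate (Theorems 2 and 4).
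- We prove the separation for every fixed number $m\ge3$ of visits (Theorem 3). It follows that a consistent pilot does not guarantee the complete-data rate for $L_2$Boost-CUT (Corollary 1).

## 2 Preliminaries

Subject $i=1,\ldots,n$ has fixed features $x_i\in[0,1]^d$ and an event time $Y_i>0$ with survivor function $S_i$. The transformation $g$ increases on $[0,1]$ and is constant afterwards. For example, $g(y)=\min(y,1)$ gives the restricted mean. The target is
$$\phi(x_i)=E\{g(Y_i)\}=g(0)+\int S_i\,dg,$$
and an estimator $f$ is judged by $\mathrm{MSE}(f)=n^{-1}\sum_iE\{f(x_i)-\phi(x_i)\}^2$.

We assume that $\phi$ lies in a Hölder ball of order $v$, and write $\rho_n=n^{-v/(2v+d)}$, so that $\rho_n^2$ is the complete-data rate. For an integer $\gamma\ge2$, put $\|F\|_\gamma=\max_{0\le j\le\gamma}\|F^{(j)}\|_\infty$, with suprema over $[0,2]$. We assume that $\|S_i\|_\gamma$ is bounded. The shape of $S_i$ may otherwise depend on the features in any way.

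The precise conditions (C1)–(C6), which involve a constant $K$, are in Appendix A and are assumed throughout. All proofs are in Appendix B. Positive constants $c,C$, and those implied by $\asymp$, depend only on $K,d,v,\gamma,g$ and the constant in (C6), unless stated otherwise.

For a smoother matrix $\Psi$, the $L_2$Boost fit to responses $\tilde Y=(\tilde Y_1,\ldots,\tilde Y_n)^\top$ at iteration $t$ is
$$f^{(t)}=B^{(t)}\tilde Y,\qquad B^{(t)}=I-(I-\Psi)^{t+1}.$$
Condition (C6) says that $\Psi$ and $t$ are tuned as for complete data.

**Proposition 1.** *If the $\tilde Y_i$ are independent and $|\tilde Y_i|\le C$, then*
$$\mathrm{MSE}(f^{(t)})\le C'\rho_n^2+2n^{-1}\sum_i\{E\tilde Y_i-\phi(x_i)\}^2 .$$

## 3 Problem and Methodology

### 3.1 Interval-censored Data and Records

We drop the index $i$ when discussing one subject. The visit schedule $U=(u_1<\cdots<u_M)$ is independent of $Y$. Its law $G$ is unknown and may depend on the features. Put $u_j=0$ for $j\le0$ and $u_j=\infty$ for $j>M$. Define $J$ by $u_{J-1}<Y\le u_J$, and write $(L,R]=(u_{J-1},u_J]$.

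The *record* with $k$ earlier and $\ell$ later visits is
$$\mathcal O^{k,\ell}=(u_{J-1-k},\ldots,u_{J+\ell}).$$
Thus $\mathcal O^{0,0}$ is the censoring interval. The *history* $\mathcal O^{\infty,0}$ consists of all visits up to the first positive one, and is available even when follow-up stops at detection.

A record takes a value $w$ with probability, or density,
$$G(w)\{S(L)-S(R)\},\tag{1}$$
where $G(w)$ is the probability, or density, that $w$ occurs as a run of consecutive visits, and $S(\infty)=0$. The likelihood for $S$ is therefore the same for all records.

We study two designs.

- **Design I.** All gaps $u_j-u_{j-1}$, $1\le j\le M$, lie in $[h/K,h]$, and $2-h\le u_M\le2$. Here $h\in(0,1]$ is known.
- **Design II.** There are $m$ visits in $(0,1)$, at the constant rate $m$. That is, the expected number of visits in a set is $m$ times its length.

We are also given nonrandom pilots $\hat S_i$, for instance fitted to independent data, with
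$$n^{-1}\sum_i\|S_i-\hat S_i\|_\infty^2\le\varepsilon^2,\qquad 0<\varepsilon\le1.\tag{2}$$
For $\varepsilon=1$ this is no restriction, so that case is the problem without a pilot.

Let $\mathcal R_{k,\ell}$ be the infimum, over estimators based on the records $\mathcal O_i^{k,\ell}$, the features and the pilots, of the largest MSE over all $(S_i,G_i)_{i\le n}$ allowed by the design, (C3) and (2).

### 3.2 Boosting with a Finite Record

In this subsection and the next we consider Design I with $h\le h_0$, where $h_0$ is defined in Section 3.3.

Fix an integer $q$ with $2\le q\le\gamma$. For a function $F$, define $\Pi F$ on each gap $I_j=(u_{j-1},u_j]$ with $u_{j-1}<1$ as the polynomial of degree less than $q$ that agrees with $F$ at $u_{j-1},\ldots,u_{j+q-2}$. With $N(y)=I(Y>y)$, set
$$\tilde Y^{(q)}=g(0)+\int\Pi N\,dg+\frac{\int_L^R(\hat S-\Pi\hat S)\,dg}{\hat S(L)-\hat S(R)},\tag{3}$$
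where the last term is zero if $L\ge1$. For $q=2$ the linear interpolants cancel, leaving
$$\tilde Y^{(2)}=g(L)+\int_L^R\frac{\hat S(y)-\hat S(R)}{\hat S(L)-\hat S(R)}\,dg(y)=E_{\hat S}\{g(Y)\mid L<Y\le R\}.$$
This is the CUT, so boosting $\tilde Y^{(2)}$ is $L_2$Boost-CUT.

**Proposition 2.** *The response $\tilde Y^{(q)}$ is a function of $\mathcal O^{q-2,q-2}$. It satisfies $|\tilde Y^{(q)}|\le C$ and*
$$|E\tilde Y^{(q)}-Eg(Y)|\le Ch^q\|S-\hat S\|_\infty^{1-q/\gamma}.$$

### 3.3 Boosting with the Visit History

For $q>2$, formula (3) needs visits after the first positive one. We now avoid them by solving an interpolation problem backwards in time.

Let $\lambda_0,\ldots,\lambda_{\gamma-1}$ be the Lagrange polynomials for the nodes $0,\ldots,\gamma-1$. By continuity at zero, there is $A=A(\gamma)\ge2$ such that
$$\lambda_0(\theta)\ge\tfrac12,\qquad\sum_{r\ge1}|\lambda_r(\theta)|\le\tfrac14\qquad(0\le\theta\le1/A).\tag{4}$$
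Put $h_0=1/\{(4\gamma+2)A\}$, $H=Ah$ and $j^*=\lfloor2/H\rfloor-\gamma+1$. For $0\le j\le j^*$, let $\bar u_j$ be the first of $u_0,u_1,\ldots$ at or after $jH$, and let $\theta_j=\bar u_j/H-j$. Since $jH\le2-H\le u_M$, we have $\theta_j\in[0,1/A]$.

**Algorithm 1 ($L_2$Boost-HIST).**

1. For each subject, put $j_L=\min(\lfloor L/H\rfloor,j^*)$ and $Z_j=0$ for $j>j_L$.
2. For $j=j_L,j_L-1,\ldots,0$, compute
$$Z_j=\frac{1-\sum_{r\ge1}\lambda_r(\theta_j)Z_{j+r}}{\lambda_0(\theta_j)}.$$
3. For $jH\le y<(j+1)H$, put $Z(y)=\sum_{r\ge0}\lambda_r(y/H-j)Z_{j+r}$. Set $\tilde Y^{\rm H}=g(0)+\int Z\,dg$.
4. Apply $L_2$Boost to the responses $\tilde Y_i^{\rm H}$.

Because $\bar u_j\le L$ for $j\le j_L$, only negative visits are used.

**Proposition 3.**

*(a) For $0\le y\le1$, we have $|Z(y)|\le C$ and $|E\{Z(y)\mid U\}-S(y)|\le Ch^\gamma$.*

*(b) We have $|\tilde Y^{\rm H}-g(Y)|\le Ch$ and $|E\tilde Y^{\rm H}-Eg(Y)|\le Ch^\gamma$.*

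*(c) Replacing $Z_j$ by $1$ whenever $jH<u_{J-1-k}$ makes $\tilde Y^{\rm H}$ a function of $\mathcal O^{k,0}$, and changes it by at most $Ce^{-ck}$.*

By (b), the mean squared distance between $L_2$Boost-HIST and $L_2$Boost applied to the uncensored responses is at most $C[h^{2\gamma}+h^2n^{-1}\mathrm{tr}\{(B^{(t)})^2\}]$, at every iteration $t$.

## 4 Theoretical Results

### 4.1 Regression

**Theorem 1.** *Consider Design I. For finite $k,\ell$, put $q=\min\{\gamma,2+\min(k,\ell)\}$. For $k=\infty$ and any $\ell\le\infty$, put $q=\gamma$. Then, for all $n\ge1$ and $h,\varepsilon\in(0,1]$,*
$$\mathcal R_{k,\ell}\asymp\min\left\{\varepsilon^2,\ \rho_n^2+h^{2q}\varepsilon^{2-2q/\gamma}\right\},$$
*with constants that may depend on $k,\ell$. The rate is attained either by the pilot regression $g(0)+\int\hat S_i\,dg$ or by boosting, with responses $\tilde Y^{(q)}$ for finite $k$ and $\tilde Y^{\rm H}$ for $k=\infty$.*

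Let $\gamma\ge3$. Without a pilot, the interval gives $\rho_n^2+h^4$ and the history gives $\rho_n^2+h^{2\gamma}$. For example, with $d=1$, $v=2$, $\gamma=4$ and $h=n^{-1/10}$, these are $n^{-2/5}$ and $n^{-4/5}$. The last term of (3) is $O(h^q)$, so without a pilot even the average of $g$ over the interval is a rate-optimal interval response.

A pilot does not close the gap. At $h^\gamma=\rho_n$ the history attains $\rho_n^2$. For $\varepsilon\ge\rho_n$, the best interval method has risk of order $\rho_n^2(\varepsilon/\rho_n)^{2-4/\gamma}$. It reaches the complete-data rate only if the pilot has already done so.

The lower bound rests on an exact equality of distributions. Consider a finite family $(G_\tau,\eta_\tau)$ of schedule laws allowed by the design and functions on $[0,2]$, with $\eta_\tau(0)=0$ and the convention $\eta_\tau(\infty)=0$. We say that it *hides a shift $\Delta$* from a record if the following hold.

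- (H1) $\|\eta_\tau\|_\infty\le\varepsilon$ and $\|\eta_\tau\|_\gamma\le1/(2K)$ for every type $\tau$.
- (H2) $\int\eta_\tau\,dg=\Delta$ for every $\tau$.
- (H3) $\sum_\tau G_\tau(w)\{\eta_\tau(L)-\eta_\tau(R)\}=0$ as a signed measure on the values $w$ of the record.

Every type moves the regression function by the same amount. Yet by (1), the record of a subject of random type has the same law whether or not the perturbations $\eta_\tau$ are applied.

**Proposition 4.** *Consider Design I with finite $k,\ell$. Suppose that $q=2+\min(k,\ell)\le\gamma$, $h^\gamma\le\varepsilon$ and $(k+\ell+3)h\le1/8$. Then a family of $2(q+1)$ types hides from $\mathcal O^{k,\ell}$ a shift*
$$\Delta\ge c\,(8q+4)^{-\max(k,\ell)}\,h^q\varepsilon^{1-q/\gamma},$$
*where $c$ does not depend on $k,\ell$.*

The schedules in this family are ordinary ones. Visits are planned at equal spacing, and each is either on time or late by a fixed amount.

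The next result locates the transition from a finite record to the history.

**Theorem 2.** *Consider Design I with $\varepsilon=1$. With constants not depending on $k$,*
$$c\left(\rho_n^2+h^{2\gamma}+400^{-k}h^4\right)\le\mathcal R_{k,0}\le C\left(\rho_n^2+h^{2\gamma}+e^{-ck}\right).$$

Hence, if $\gamma\ge3$ and $\rho_n\le h^\gamma$, a number of earlier visits of order $\log(1/h)$ is necessary and sufficient to match the history as $h\to0$.

The separation does not require frequent visits.

**Theorem 3.** *Consider Design II with $m\ge3$. With constants that may depend on $m$,*
$$\mathcal R_{0,0}\asymp\varepsilon^2,\qquad\mathcal R_{\infty,0}\asymp\min\{\varepsilon^2,\rho_n^2\}.$$
*This remains true if schedules are required to have bounded joint densities.*

So without a pilot, the history gives the complete-data rate while intervals do not even permit uniformly consistent estimation.

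These lower bounds let the shape of $S_i$ vary with the features. For $L_2$Boost-CUT, the failure also occurs with identically distributed errors, which is the model of Bian et al. (2026).

**Corollary 1.** *Consider Design II with $m=3$ and a pilot common to all subjects. For every $\varepsilon$, there are identically distributed $(Y_i,U_i)$ satisfying (2), with constant $\phi$, such that $L_2$Boost-CUT has $\mathrm{MSE}\ge c\varepsilon^2$ for every $t$ and every smoother that reproduces constants.*

Taking $\varepsilon=1/\log n$ shows that Theorem 3 of Bian et al. (2026) cannot hold uniformly under consistency alone.

Finally, the separation survives when the survivor function is Hölder continuous in the features.

**Corollary 2.** *Consider Design I with $\varepsilon=1$, $\gamma\ge3$ and $h^\gamma=\rho_n$. Require in addition that $S_i=S(\cdot\mid x_i)$, where $S(y\mid\cdot)\in\mathcal H^\beta(2K)$ for all $y\in[0,2]$ and $0<\beta/d<v/(2v+d)$. For large $n$, the minimax risk is at most $C\rho_n^2$ with histories. With intervals it is at least*
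$$c\,\rho_n^2\,n^{(2-4/\gamma)\{v/(2v+d)-\beta/d\}}.$$

### 4.2 Classification

Fix $s\in(0,1)$, and let $p_s(x_i)=S_i(s)$ and $g_s(y)=2I(y>s)-1$. Let $f_s$ be the $L_2$Boost fit to the responses $2Z_i(s)-1$. Write $\mathrm{BR}_s$ for the Bayes risk averaged over the features.

**Theorem 4.** *Consider Design I with $\varepsilon=1$ and $h\le\min(h_0,s)$, and place the Hölder condition on $p_s$ instead of $\phi$. Then $f_s$ estimates $2p_s-1$ with $\mathrm{MSE}\le C(\rho_n^2+h^{2\gamma})$. Up to a constant depending on $s$, this is the minimax risk even for $\mathcal O^{\infty,\infty}$. For independent copies $Y_i'$ of $Y_i$,*
$$n^{-1}\sum_i\Pr\{\operatorname{sign}f_s(x_i)\ne g_s(Y_i')\}-\mathrm{BR}_s\le C(\rho_n+h^\gamma),$$
*where $\operatorname{sign}0=1$.*

## 5 Discussion

When the visit law is known, (1) shows that the interval is sufficient. When it is unknown and depends on the features, the negative visits carry information that the likelihood does not use. Studies already collect these visits, and our results give a reason to keep them.

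Parts (a) and (b) of Proposition 3 are proved conditionally on $U$. They therefore remain valid under informative visiting, with $S$ replaced by $\Pr(Y>\cdot\mid U)$, provided this function has bounded norm $\|\cdot\|_\gamma$.

Part (a) also bears on the question of Bian et al. (2026) about general losses. Let $\mathcal L(y,f)$ be absolutely continuous in $y$ and constant for $y\ge1$. Then $\mathcal L(0,f)+\int_0^1Z\,\partial_y\mathcal L\,dy$ is an adjusted loss with bias at most $Ch^\gamma\int_0^1|\partial_y\mathcal L|\,dy$, although it need not be convex in $f$.

The results are worst-case statements and do not imply a loss in a correctly specified semiparametric model. Corollary 2 proves a separation but does not identify the interval rate in that smaller model. We have not optimized constants or run numerical experiments.

# Appendices: Technical Details

## A Regularity Conditions

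Let $\mathcal H^v(K)$ be the ball of radius $K$ in the Hölder space of order $v>0$ on $[0,1]^d$. Fix $K\ge\max(3,\sup|g|)$.

- (C1) The features are at least $n^{-1/d}/K$ apart in the maximum norm. This is used only for lower bounds.
- (C2) The function $g$ is continuously differentiable on $[0,1]$ with $g'>0$, and $g(y)=g(1)$ for $y>1$.
- (C3) The variables $Y_1,U_1,\ldots,Y_n,U_n$ are independent. Also $S_i(0)=1$, $\|S_i\|_\gamma\le2K$ and $\phi\in\mathcal H^v(2K)$.
- (C4) The pilots satisfy $\hat S_i(0)=1$, $\hat S_i(2)\ge1/K$, $-\hat S_i'\ge1/K$ on $[0,2]$, and $\|\hat S_i\|_\gamma\le K$.
- (C5) There is $\hat\phi\in\mathcal H^v(K)$ with $\hat\phi(x_i)=g(0)+\int\hat S_i\,dg$. This too is used only for lower bounds.
- (C6) The matrix $\Psi$ is symmetric with eigenvalues in $[0,1]$. For all $\phi\in\mathcal H^v(2K)$, with $\vec\phi=(\phi(x_i))_{i\le n}$,
$$n^{-1}|(I-B^{(t)})\vec\phi|^2+n^{-1}\mathrm{tr}\{(B^{(t)})^2\}\le C\rho_n^2 .$$

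The default pilot $\hat S_i(y)=1-y/3$ satisfies (C4) and (C5).

Condition (C6) can be met for any features. Let $P$ project onto piecewise polynomials of degree $\lceil v\rceil-1$ on cubes of side about $n^{-1/(2v+d)}$. Take $\Psi=P/2$ and $t\ge\log_2n$. Then $B^{(t)}=(1-2^{-t-1})P$ has rank at most $Cn\rho_n^2$, and Taylor's theorem bounds the first term.

## B Proofs of Theoretical Results

### B.1 Upper Bounds

We use two standard facts (DeVore and Lorentz, 1993). First, interpolation at $q$ nodes in an interval of length $O(h)$ has error $O(h^q\|F^{(q)}\|_\infty)$ on that interval. Second, for $F\in C^\gamma[0,2]$ and $0\le j\le\gamma$,
$$\|F^{(j)}\|_\infty\le C\|F\|_\infty^{1-j/\gamma}\|F\|_\gamma^{j/\gamma}.\tag{5}$$

**Proof of Proposition 1.** Write $B=B^{(t)}$ and $e=E\tilde Y-\vec\phi$. Then
$$n\,\mathrm{MSE}=|(B-I)\vec\phi+Be|^2+\mathrm{tr}\{B\,\mathrm{cov}(\tilde Y)B\}.$$
The covariance matrix is diagonal and bounded, and $|Be|\le|e|$. Now apply (C6). ∎

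**Proof of Proposition 2.** If $u_{j-1}<1$, then $u_{j-1}+(q-1)h<2-h\le u_M$, because $qh\le1$. So all nodes used by $\Pi$ are finite.

On $I_j$, the function $\Pi N$ equals $1$ if $j\le J-q+1$ and $0$ if $j>J$. The remaining gaps involve only the nodes $u_{J-q+1},\ldots,u_{J+q-2}$, as does the last term of (3). These nodes form $\mathcal O^{q-2,q-2}$.

The gaps are comparable, so $\Pi N$ is bounded. The last term of (3) is $O(h^q)$, since $\hat S(L)-\hat S(R)\ge(R-L)/K$ when $L<1$.

Put $D=S-\hat S$. Given $U$, we have $E(\Pi N\mid U)=\Pi S$, and $J=j$ has probability $S(u_{j-1})-S(u_j)$. Hence
$$E(\tilde Y^{(q)}\mid U)-Eg(Y)=\int(\Pi D-D)\,dg+\sum_{j:\,u_{j-1}<1}\frac{D(u_{j-1})-D(u_j)}{\hat S(u_{j-1})-\hat S(u_j)}\int_{I_j}(\hat S-\Pi\hat S)\,dg .$$
Each ratio is at most $K\|D'\|_\infty$ in absolute value. The bias is thus at most $Ch^q(\|D^{(q)}\|_\infty+\|D'\|_\infty)$. Apply (5), using $\|D\|_\gamma\le3K$ and $\|D\|_\infty\le1$. ∎

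**Lemma 1.** *Suppose that $|\sum_{r\ge0}\lambda_r(\theta_j)z_{j+r}|\le b$ for $0\le j\le j_1$, and that $|z_j|\le1$ for $j_1<j<j_1+\gamma$. Then $|z_j|\le4b+2^{-(j_1-j)/\gamma}$ for $0\le j<j_1+\gamma$.*

**Proof.** The claim holds for $j>j_1$. For $j\le j_1$, (4) and backward induction give
$$|z_j|\le2b+\tfrac12\max_{1\le r<\gamma}|z_{j+r}|\le4b+\tfrac12\,2^{-(j_1-j-\gamma)/\gamma}=4b+2^{-(j_1-j)/\gamma}.\qquad∎$$

**Proof of Proposition 3.** Since $\sum_r\lambda_r=1$, Lemma 1 applies to $z_j=Z_j-1$ with $b=0$ and $j_1=j_L$. Also $j_L\ge L/H-\gamma$. Therefore, for all $j\ge0$,
$$|Z_j|\le2,\qquad|Z_j-1|\le2\cdot2^{-(L-jH)/(\gamma H)}.\tag{6}$$

(a) Boundedness follows from (6). For $0\le j\le j^*$ we have
$$\sum_r\lambda_r(\theta_j)Z_{j+r}=I(Y>\bar u_j).$$
Indeed, both sides are $1$ for $j\le j_L$. For $j_L<j\le j^*$ we have $jH>L$, so $\bar u_j\ge R$ and both sides are $0$.

Take expectations given $U$, and put $z_j=E(Z_j\mid U)-S(jH)$. Then
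$$\sum_r\lambda_r(\theta_j)z_{j+r}=S(\bar u_j)-\sum_r\lambda_r(\theta_j)S\{(j+r)H\}=O(H^\gamma),$$
and $|z_j|\le1$ for $j^*<j<j^*+\gamma$.

The indices used by $Z(y)$ for $y\le1$ are at most $1/H+\gamma-1$. For these, $j^*-j\ge1/H-2\gamma+1\ge1/(2H)$. Lemma 1 gives $|z_j|\le CH^\gamma+2^{-1/(2\gamma H)}\le Ch^\gamma$. The interpolation in Step 3 adds an error $O(h^\gamma)$.

(b) We have $\tilde Y^{\rm H}-g(Y)=\int(Z-N)\,dg$, so (a) bounds the bias. Let $y\le1$. If $y\le L$, then (6) gives $|Z(y)-N(y)|\le C2^{-(L-y)/(\gamma H)}$. If $y\ge L+H$, then $Z(y)=N(y)=0$. In between, both are bounded. Integration gives the bound $Ch$.

(c) If $jH\ge u_{J-1-k}$, the recursion for $Z_j$ uses only recorded visits. If $jH<u_{J-1-k}$, then $L-jH\ge kh/K$, and (6) gives $|Z_j-1|\le2\cdot2^{-k/(\gamma AK)}$. ∎

### B.2 Lower Bounds

Fix a smooth function $b$ supported in $[3/4,1]$ with $\int b\,dg=1$. By (C4), if $\eta(0)=0$ and $\eta$ satisfies (H1), then $\hat S_i+\eta$ is a survivor function on $[0,2]$ with density at least $1/(2K)$ and norm at most $2K$.

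**Lemma 2.** *If a family hides a shift $\Delta$ from $\mathcal O^{k,\ell}$, then $\mathcal R_{k,\ell}\ge\Delta^2/4$.*

**Proof.** In the null model, subject $i$ has survivor function $\hat S_i$, and its schedule law is the average of the $G_\tau$. The regression function is $\hat\phi$.

In an alternative model, subject $i$ has a type $\tau_i$, survivor function $\hat S_i+\eta_{\tau_i}$ and schedule law $G_{\tau_i}$. By (H2), every alternative has regression function $\hat\phi+\Delta$. By (H1), $|\Delta|\le1$, so all these models satisfy (C3) and (2).

Draw the types independently and uniformly. By (1) and (H3), each record then has its null law, and the records are independent. So the average of the alternative laws of the sample equals its null law. Under this common law, use $z^2+(z-\Delta)^2\ge\Delta^2/2$ with $z=f(x_i)-\hat\phi(x_i)$. The null MSE and the average alternative MSE add up to at least $\Delta^2/2$. ∎

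**Lemma 3.** *In both designs, $\mathcal R_{\infty,\infty}\ge c\min(\varepsilon,\rho_n)^2$. In Design I, also $\mathcal R_{\infty,\infty}\ge c\min(\varepsilon,h^\gamma)^2$.*

**Proof.** The first bound holds even when the $Y_i$ are observed. Fix the schedule laws and put $\alpha=n^{-1/(2v+d)}$. Take a smooth nonzero $\varphi$ supported in $(0,1)^d$, and let $\varphi_z(x)=\varphi(x/\alpha-z-\xi)$ for $z\in\mathbb Z^d$. By averaging over $\xi\in[0,1]^d$, we can choose $\xi$ so that $n^{-1}\sum_{i,z}\varphi_z(x_i)^2\ge\int\varphi^2$.

For signs $\sigma_z$ and $a=c_1\min(\varepsilon,\rho_n)$, let
$$S_i=\hat S_i+a\sum_z\sigma_z\varphi_z(x_i)\,b,\qquad\phi=\hat\phi+a\sum_z\sigma_z\varphi_z .$$
These models satisfy (C3) and (2) for small $c_1$. By (C1), each $\varphi_z$ is nonzero at no more than $Cn\alpha^d$ features. Changing one sign therefore changes the sample law by squared Hellinger distance at most $Cn\alpha^da^2\le Cc_1^2$.

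For small $c_1$ and independent uniform signs, every test of a given sign errs with probability at least $1/4$. Summing the resulting losses over $z$, as in Assouad's lemma (Tsybakov, 2009, Chapter 2), gives $\mathrm{MSE}\ge ca^2$.

For the second bound, use the fixed schedule $u_j=jh$, $j\le2/h$, and $\eta(y)=c_1\min(\varepsilon,h^\gamma)\sin^2(\pi y/h)$. This function vanishes at every visit and satisfies (H1) for small $c_1$. Since $\int_0^1\sin^2(\pi y/h)\,dy\ge1/4$, this single type hides a shift of order $\min(\varepsilon,h^\gamma)$. Apply Lemma 2. ∎

**Proof of Proposition 4.** Put $\delta=h/3$, $\omega=\varepsilon^{-1/\gamma}$ and $p=k+\ell+2$. Then $\omega\ge1$ and $\omega\delta\le1/3$. Visit $j$ will lie in
$$V_j=\{2j\delta,(2j+1)\delta\},\qquad1\le j\le M,$$
where $M$ is the last index with $V_M\subset[0,2]$. Every such schedule satisfies Design I.

A *word* of length $t$ is an element $w=(w_1,\ldots,w_t)$ of some $V_{j+1}\times\cdots\times V_{j+t}$. Away from the ends of the schedule, a record is a word of length $p$ with $L=w_{k+1}$ and $R=w_{k+2}$. We assume $k\ge\ell$, so that $L$ and $R$ are among its last $q$ entries. If $k<\ell$, they are among the first $q$ entries, and the same proof applies with every word read from right to left.

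*Step 1: a consistent family of functions.* Let $\mathcal S$ be the span of $\sin\omega y$ and $\cos\omega y$. For $u\in V_j$, let $u'$ be the other point of $V_j$, and put
$$e_u(y)=\frac{\sin\omega(y-u')}{\sin\omega(u-u')}\in\mathcal S .$$
An element of $\mathcal S$ is determined by its values on $V_j$. Hence
$$\sum_{u\in V_j}e_u(z)F(u)=F(z)\qquad(F\in\mathcal S,\ z\in\mathbb R).\tag{7}$$

Fix a real number $a$, to be chosen in Step 3. For a word of length $t\ge0$, put $w_r=a$ for $r\le0$ and define
$$\zeta_w(y)=\prod_{r=1}^te_{w_r}(w_{r-q})\prod_{r=t-q+1}^t\sin\omega(y-w_r).$$
In particular, $\zeta_\emptyset(y)=\sin^q\omega(y-a)$. For $t=p$, the function $\zeta_w$ vanishes at $L$ and $R$. We claim that
$$\sum_{w_t}\zeta_w=\zeta_{(w_1,\ldots,w_{t-1})},\qquad\sum_{w_1}\zeta_w=\zeta_{(w_2,\ldots,w_t)}.\tag{8}$$

The entry $w_t$ occurs only in $e_{w_t}(w_{t-q})\sin\omega(y-w_t)$. By (7), this sums to $\sin\omega(y-w_{t-q})$, which proves the first identity.

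The entry $w_1$ occurs in $e_{w_1}(a)$ and in exactly one other factor. That factor is $e_{w_{q+1}}(w_1)$ if $t>q$, and $\sin\omega(y-w_1)$ otherwise. In either case it lies in $\mathcal S$ as a function of $w_1$. By (7), summation removes $e_{w_1}(a)$ and replaces $w_1$ by $a$. This proves the second identity.

*Step 2: the schedule laws.* The functions $T_\iota(y)=\sin^\iota(\omega y)\cos^{q-\iota}(\omega y)$, $0\le\iota\le q$, are linearly independent. Write $\zeta_w=\sum_\iota c_\iota(w)T_\iota$. Each coefficient $c_\iota$ then satisfies (8).

Always $|e_u|\le2/(\omega\delta)$. For $r>q$ we have $|w_{r-q}-w_r'|\le(2q+1)\delta$, and so $|e_{w_r}(w_{r-q})|\le4q+2$. Expanding the product of $q$ sines gives coefficients of size at most $2^q$. Thus, for words of length $p$ and for the empty word,
$$|c_\iota(w)|\le\Gamma:=\{4/(\omega\delta)\}^q(4q+2)^k .$$
Since $p=q+k$, we may put
$$\kappa=2^{-p-2}/\Gamma=\tfrac14(\omega\delta/8)^q(8q+4)^{-k}.$$

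The types are $\tau=(\iota,\sigma)$ with $0\le\iota\le q$ and $\sigma=\pm1$. For words of length $p$, define
$$\pi_\tau(w)=2^{-p}+\sigma\kappa\{c_\iota(w)-2^{-p}c_\iota(\emptyset)\}\ge2^{-p-1}.$$
By (8), this is a probability vector on each $V_{j+1}\times\cdots\times V_{j+p}$. Again by (8), the vectors for consecutive $j$ have the same marginal on their $p-1$ common coordinates.

Let $M_1$ be the last index with $V_{M_1}\subset[0,1/2]$. The bound on $h$ gives $M_1\ge p$. Draw $(u_1,\ldots,u_p)$ from $\pi_\tau$. Draw each further visit up to $u_{M_1}$ from its conditional law under $\pi_\tau$ given the preceding $p-1$ visits. By induction, every run of $p$ visits among the first $M_1$ has law $\pi_\tau$. Set $u_j=2j\delta$ for $M_1<j\le M$. This defines $G_\tau$.

*Step 3: the perturbations.* Fix a smooth nonzero $\chi\ge0$ supported in $[1/8,3/8]$, and set
$$\eta_\tau=c_1\varepsilon\left[\chi\zeta_\emptyset\{\sigma(q+1)T_\iota+\kappa\zeta_\emptyset\}-\sigma(q+1)\Big(\int\chi\zeta_\emptyset T_\iota\,dg\Big)b\right].$$
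Then $\|\eta_\tau\|_\infty\le Cc_1\varepsilon$ and $\|\eta_\tau\|_\gamma\le Cc_1\varepsilon\omega^\gamma=Cc_1$. So (H1) holds for a small $c_1$ not depending on $k,\ell$. Condition (H2) holds with
$$\Delta=c_1\varepsilon\kappa\int\chi(y)\sin^{2q}\omega(y-a)\,dg(y).$$
Averaging over $a$ in one period shows that some $a$ makes the integral at least $\binom{2q}{q}4^{-q}\int\chi\,dg$. Since $\varepsilon(\omega h)^q=h^q\varepsilon^{1-q/\gamma}$, the shift has the stated size.

*Step 4: verification of (H3).* Let $w$ be a value of the record, and let $z$ be $L$ or $R$. We show that $\sum_\tau G_\tau(w)\eta_\tau(z)=0$. There is nothing to prove unless $z\in[1/8,3/8]\cup[3/4,1]$. In that case every entry of $w$ is within $(p-1)h\le1/8-2h$ of $z$.

If $z\in[3/4,1]$, then $w$ lies in the deterministic part of the schedule. So $G_\tau(w)$ does not depend on $\tau$, while $\eta_\tau(z)$ is odd in $\sigma$. The sum vanishes.

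If $z\in[1/8,3/8]$, then $w$ lies among the first $M_1$ visits, so $G_\tau(w)=\pi_\tau(w)$. Also $b(z)=0$. The terms odd in $\sigma$ cancel, giving
$$\frac1{2(q+1)}\sum_{\iota,\sigma}\pi_\tau(w)\{\sigma(q+1)T_\iota+\kappa\zeta_\emptyset\}=2^{-p}\kappa\zeta_\emptyset+\kappa\sum_\iota\{c_\iota(w)-2^{-p}c_\iota(\emptyset)\}T_\iota=\kappa\zeta_w .$$
Since $\zeta_w(z)=0$, the sum vanishes again. ∎

### B.3 Main Results

**Proof of Theorem 1.** By (2), the pilot regression has $\mathrm{MSE}\le C\varepsilon^2$. This proves the upper bound for $h>h_0$, where the stated rate is of order $\varepsilon^2$.

For $h\le h_0$ and finite $k,\ell$, Propositions 1 and 2 and Jensen's inequality give $\mathrm{MSE}\le C(\rho_n^2+h^{2q}\varepsilon^{2-2q/\gamma})$. For $k=\infty$, use Propositions 1 and 3(b).

For the lower bound, Lemma 3 gives $c\min(\varepsilon,\rho_n)^2$. It remains to obtain $c\min(\varepsilon,h^q\varepsilon^{1-q/\gamma})^2$. The second part of Lemma 3 gives this if $q=\gamma$, if $\varepsilon<h^\gamma$, or if $k,\ell$ are finite and $h>1/\{8(k+\ell+3)\}$. In every other case, apply Proposition 4 and Lemma 2. ∎

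**Proof of Theorem 2.** The upper bound follows from Propositions 1 and 3(b),(c), and is trivial for $h>h_0$.

Lemma 3 gives the first two terms of the lower bound. If $(k+3)h\le1/8$, Proposition 4 with $q=2$ hides a shift of at least $c\,20^{-k}h^2$, and Lemma 2 gives the third term. Otherwise $k>1/(8h)-3$, so that $400^{-k}\le Ch^{2\gamma}$ and the third term is absorbed by the second. ∎

**Proof of Theorem 3.** The pilot regression gives the upper bound $C\varepsilon^2$ for both records. With the history, use the inverse-weighted response
$$\tilde Y=g(0)+m^{-1}\sum_{1\le j<J}g'(u_j).$$
It is bounded, and the constant visit rate gives $E(\tilde Y\mid Y)=g(Y)$. Proposition 1 and Lemma 3 now determine $\mathcal R_{\infty,0}$. By Lemma 2, it remains to hide a shift of order $\varepsilon$ from the interval.

Divide $(0,1)$ into $3m$ equal cells, numbered from left to right. Let $b_j\ge0$ be smooth, supported inside cell $j$, and of mean one on that cell. The symbol $j$ denotes a visit drawn uniformly from cell $j$. The symbol $j^\star$ denotes a visit with density $b_j$ relative to that uniform law.

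Let $[\cdot,\cdot,\cdot]$ be the law of a schedule of independent visits: the three indicated, and one uniform visit in each of the $m-3$ cells $6,\ldots,m+2$. Define three further laws.

- $Q_0$ has $m$ independent uniform visits on $(0,2/3)$.
- $Q_1$ has one independent uniform visit in each of the cells $1,5,m+3,\ldots,2m$.
- $Q_2$ has one independent uniform visit in each of the cells $2m+1,\ldots,3m$.

Then $G_0=\frac23Q_0+\frac13Q_2$ satisfies Design II. Define the signed measures
$$\begin{aligned}
\nu_2&=[2,3^\star,5]-[2,4^\star,5]-[1,3^\star,5]+[1,4^\star,5],\\
\nu_3&=[2^\star,3,4^\star]+[2,4,5]-[2^\star,4^\star,5]+Q_1-2Q_0,\\
\nu_4&=[1,3^\star,4]-[1,2^\star,4]-[1,3^\star,5]+[1,2^\star,5].
\end{aligned}$$
Counting each kind of visit shows that every $\nu_j$ has total mass zero and visit rate zero. Each also has a bounded density relative to $Q_0$. So for a small $\kappa=\kappa(m)>0$, the six laws
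$$G_{j,\sigma}=G_0+\sigma\kappa\nu_j,\qquad j=2,3,4,\quad\sigma=\pm1,$$
satisfy Design II and have bounded joint densities.

For a signed measure $\nu$ on schedules, let $\langle\nu,\eta\rangle$ be the signed measure on intervals given by
$$\langle\nu,\eta\rangle=\int\sum_{r=1}^{m+1}\{\eta(u_{r-1})-\eta(u_r)\}\,\delta_{(u_{r-1},u_r)}\,d\nu .$$
Let $E_{ij}$ be the law of an independent pair $(i^\star,j^\star)$. Only the two intervals adjacent to a visit in cell $j$ contribute to $\langle\cdot,b_j\rangle$, and the weight $b_j$ turns a visit $j$ into $j^\star$. This gives
$$\langle\nu_2,b_2\rangle=E_{23}-E_{24},\qquad\langle\nu_3+3G_0,b_3\rangle=E_{34}-E_{23},\qquad\langle\nu_4,b_4\rangle=E_{24}-E_{34}.$$
In the first identity, the intervals ending in cell 2 cancel. In the third, those starting in cell 4 cancel. In the second, $Q_0$ cancels and only $[2^\star,3,4^\star]$ visits cell 3. The three right-hand sides add up to zero. Moreover $\langle\nu_j,b\rangle=0$, because $\nu_j$ has no visits after $2/3$.

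Now put
$$\eta_{j,\sigma}=c_1\varepsilon\Big[\sigma\Big\{b_j-\Big(\int b_j\,dg\Big)b\Big\}+\kappa b_3\Big].$$
Condition (H1) holds for small $c_1$, and (H2) holds with $\Delta=c_1\varepsilon\kappa\int b_3\,dg>0$. Finally,
$$\sum_{j,\sigma}\langle G_{j,\sigma},\eta_{j,\sigma}\rangle=2c_1\varepsilon\kappa\Big\{\sum_j\langle\nu_j,b_j\rangle+3\langle G_0,b_3\rangle\Big\}=0,$$
which is (H3). ∎

**Proof of Corollary 1.** Use the family just constructed. In the null model the pilot is correct, so the CUT has mean equal to the constant $\hat\phi$. By (H3), its mean averaged over types is also $\hat\phi$. Hence for some type its mean is at most $\hat\phi$, although $\phi=\hat\phi+\Delta$.

Give every subject this type. If $\Psi$ reproduces constants, so does $B^{(t)}$. Every fitted value then has bias at least $\Delta$ in absolute value. ∎

**Proof of Corollary 2.** The upper bound is contained in Theorem 1. For the lower bound, take $\hat S(y)=1-y/3$ as the null survivor function. Apply Proposition 4 with $k=\ell=0$ and with $\varepsilon'=c_2n^{-\beta/d}$ in place of $\varepsilon$. Its hypotheses hold for large $n$.

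Let $\varphi$ be smooth and supported in $(-1,1)^d$, with $0\le\varphi\le1=\varphi(0)$. Fix a type $\tau_0$, and extend each alternative in Lemma 2 by
$$S(\cdot\mid x)=\hat S+\eta_{\tau_0}+\sum_i\varphi\{2Kn^{1/d}(x-x_i)\}\,(\eta_{\tau_i}-\eta_{\tau_0}).$$
By (C1), the bumps have disjoint supports. Hence $S(\cdot\mid x)$ is a convex combination of survivor functions with the same mean of $g(Y)$. Its Hölder norm of order $\beta$ in $x$ is at most $1+C_\beta\varepsilon'n^{\beta/d}$, which is at most $2K$ for small $c_2=c_2(\beta)$.

The proof of Lemma 2 therefore applies in the smaller model. It gives the lower bound $ch^4(\varepsilon')^{2-4/\gamma}=c\rho_n^2(\varepsilon'/\rho_n)^{2-4/\gamma}$, which is the stated bound with a constant depending on $\beta$. ∎

**Proof of Theorem 4.** The MSE bound follows from Proposition 3(a) and the proof of Proposition 1.

Given the fit, the excess misclassification probability at $x_i$ is $|2p_s(x_i)-1|$ if the sign of $f_s(x_i)$ differs from the Bayes rule, and zero otherwise. It is therefore at most $|f_s(x_i)-2p_s(x_i)+1|$. The Cauchy–Schwarz inequality gives the classification bound.

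For the minimax lower bound, repeat Lemma 3 with $\hat S(y)=1-y/3$. In its first part, use a smooth $b$ supported in $(0,2)$ with $b(s)=1$. In its second part, replace $h$ by $h'=s/(r+1/2)$, where $r$ is the least positive integer for which $h'\le h$. Then $h/3\le h'\le h$ and $\sin^2(\pi s/h')=1$. So $p_s$ moves by order $h^\gamma$ while the law of the data is unchanged. ∎
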